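# Sharp Limits for Direct Gradient Estimation in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Baxter and Bartlett bounded the bias of their GPOMDP gradient estimate by $C\tau(1-\beta)$, where $\tau$ is the mixing time, $\beta$ is the discount factor, and $C$ depends on the number of states. We show that the number of states can be replaced by the rank $d$ of the transition matrix, and that the best constant has order $\min\{d,\sqrt\tau\}$. Approximate rank costs exactly a logarithmic factor more, while the dimension of a predictive state representation gives no improvement at all. We also show that estimating a slope of the average reward to accuracy $\epsilon$ takes $\tau\min\{\tau,d^2+\delta^{-2}\}/\epsilon^2$ steps, up to logarithms, for an agent that may change its action probabilities by a fraction $\delta$. One family of examples gives all the lower bounds.

## 1. Introduction

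A policy-gradient method improves a controller by estimating how the long-term average reward $\eta(\theta)$ responds to the controller's parameters. The GPOMDP algorithm of Baxter and Bartlett (2000) does this along one sample path of a partially observable Markov decision process (POMDP). It converges to an approximation $\nabla_\beta\eta$ of the gradient. Their Theorem 3 bounds the error by $C(B,R,n)\,\tau(1-\beta)$, where $B$ bounds the likelihood ratios, $R$ bounds the rewards, and $n$ is the number of states.

The algorithm is intended for very large state spaces, so the presence of $n$ matters. Our first result determines whether it is needed and what can replace it. The constant grows linearly with $n$ until it reaches order $\sqrt\tau$. However, $n$ can be replaced by the *rank* of the transition matrix. The reason is a general fact about Markov chains. If every transition probability of a rank-$d$ chain changes by a small fraction $\zeta$, then every stationary probability changes by a fraction $O(d\zeta)$, however large the chain is and however slowly it mixes.

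Our second result concerns the line search in the same paper. That search uses the signs of estimated slopes, because comparisons of average rewards at nearby points are noisy. We determine the cost of estimating a slope by any method. An agent that follows the current policy needs order $\tau^2/\epsilon^2$ steps, even with eight states. An agent that compares rewards under suitably spaced policies needs only about $d^2\tau/\epsilon^2$. The better of these two methods is optimal up to logarithms among all adaptive agents.

## 2. Related Work

Baxter and Bartlett (2001) bounded the bias using the second eigenvalue and a spectral condition number. Bartlett and Baxter (2002) gave finite-time bounds in terms of the mixing time. Combining the bias and running-time bounds stated by Baxter and Bartlett (2000) gives a running time of order $C^2\tau^3/\epsilon^4$.

The closest result to our Theorem 1 is that of O'Cinneide (1993), which has the number of states in place of the rank. It already yields the upper bound in the first row of Theorem 3. Thiede et al. (2015) refined it using hitting probabilities, and Hellman and Cover (1970) proved a related limit for finite automata that test the bias of a coin. We know of no such bound in terms of rank. Our proof borrows from Kwok et al. (2013) the device of cutting a function into tents of equal mass. They use it with Rayleigh quotients of undirected graphs, whereas we work in $L^1$ with chains that need not be reversible.

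Vemula et al. (2019) compared parameter perturbation with action perturbation through upper bounds that assume a smoothness constant. Tu and Recht (2019) gave asymptotic lower bounds for policy gradient in linear-quadratic control. Minimax bounds are also known for off-policy evaluation in POMDPs (Hu & Wager, 2023) and for policy optimization (Cesani et al., 2026). These results do not give the dependence on rank and mixing time studied here.

The components of our estimators are standard: truncated likelihood ratios (see Johari et al., 2025) and randomized high-order differences (Polyak & Tsybakov, 1990). Our examples accumulate a small bias as a rotation, an idea that appears in the quantum automaton of Aaronson and Drucker (2011). Jaeger (2000) used rotations to separate linear models from hidden Markov models.

## 3. The Mathematical Framework

We consider finite POMDPs. In state $i$ the agent receives reward $r(i)$ and an observation $y\sim\nu(i)$. It chooses control $u$ with probability $\mu_u(\theta,y)$, and the state moves to $j$ with probability $p_{ij}(u)$. We fix $\theta$ and write $P=[p_{ij}]$ for the resulting transition matrix. The following assumptions are needed only at this $\theta$.

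**Assumption 1.** *The rewards satisfy $|r(i)|\le1$. The mixing time is at most the integer $\tau$, meaning that any two rows of $P^\tau$ are within $1/e$ in $\ell_1$ distance.*

**Assumption 2.** *The policy is differentiable, and $|\partial\mu_u(\theta,y)/\partial\theta_k|\le\mu_u(\theta,y)$ for all $u,y,k$.*

Thus we have rescaled so that $B=R=1$. Except in Theorem 5, $\theta$ is a scalar. It may be one coordinate of a parameter vector or a position along a search direction.

Let $\pi'$ be the stationary distribution, written as a row. Put

$$\eta=\pi'r,\qquad J_\beta=(I-\beta P)^{-1}r,\qquad \nabla_\beta\eta=\pi'\nabla P\,J_\beta .$$

The matrix $\nabla P$ has zero row sums and satisfies $|\nabla p_{ij}|\le p_{ij}$. Differentiating $\pi'P=\pi'$ gives

$$\nabla\pi'(I-P)=\pi'\nabla P.\tag{1}$$

Write $\|f\|_\pi=\sum_i\pi_i|f_i|$ and $\operatorname{osc}f=\max f-\min f$. Assumption 1 implies

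$$\operatorname{osc}(P^tf)\le(2e)^{-\lfloor t/\tau\rfloor}\operatorname{osc}f,\qquad \sum_{t\ge0}\operatorname{osc}(P^tf)\le\tfrac32\tau\operatorname{osc}f.\tag{2}$$

In particular, for $N\ge1$ the state distribution after $N\tau$ steps is within $2^{-N}$ of $\pi$ in $\ell_1$.

Besides the number of states, we use three measures of size.

- The **rank** is the rank of $P$. It is at most $d$ for every policy when $p_{ij}(u)=\langle\phi(i,u),\psi(j)\rangle$ with features in $\mathbb R^d$, as in low-rank MDPs (Agarwal et al., 2020).
- The **approximate rank** is the least rank of a real matrix $Q$ with $\sum_j|p_{ij}-q_{ij}|\le1/2$ for every $i$.
- The **linear dimension** is the size of a linear predictive state representation (Littman et al., 2001). For each finite sequence of controls, observations and rewards, take the probability of those observations and rewards under those controls, as a function of the initial state. The linear dimension is the dimension of the span of these functions.

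Below, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

## 4. The Sensitivity of $\pi(\theta)$

This section requires only that $P$ have a unique stationary distribution.

**Theorem 1.** *Let $P$ have rank $d$. Let $\tilde P$ be a stochastic matrix, of any rank, with $|\tilde p_{ij}-p_{ij}|\le\zeta p_{ij}$ for all $i,j$, where $26d\zeta<1$. Then its stationary distribution satisfies*

$$|\tilde\pi_j-\pi_j|\le\frac{26d\zeta}{1-26d\zeta}\,\pi_j\qquad\text{for all }j.$$

This cannot be obtained by passing to a chain on $d$ latent states. For example, $p_{ij}\propto1-\cos(2\pi(i-j)/n)$ has rank at most three. Its rows have distinct supports, so it needs at least $\log_2n$ latent states.

For a function $f$ on states, let $F$ be its value at the next state, and let $\mathbf E_i$ denote expectation from state $i$. Define

$$V(f)=\sum_i\pi_i\min_{a\in\mathbb R}\mathbf E_i|F-a|.$$

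If a matrix $E$ has zero row sums and $|E_{ij}|\le\zeta p_{ij}$, then

$$\|Ef\|_\pi\le\zeta V(f).\tag{3}$$

The next lemma bounds the fluctuation $V(f)$ by the mean absolute drift of $f$.

**Lemma 2.** *Let $\lambda>0$, $\|f-Pf\|_\pi\le\lambda$ and $\operatorname{osc}f\le H$. Then $V(f)\le(4k+5)\lambda$ for an integer $k\ge0$ such that:*

*(a) $k\le2d$ if $P$ has rank at most $d$;*

*(b) $k\le\sqrt{H/(6\lambda)}$;*

*(c) $k\le15d\log_2\big(2+3H/(\lambda d^2)\big)$ if $P$ has approximate rank at most $d$.*

*In particular, if $P$ has rank at most $d$, then*

$$V(f)\le13d\,\|f-Pf\|_\pi.\tag{4}$$

*Proof.* Let $g=Pf$ and $\Delta_i(a)=\mathbf E_i|F-a|-|g_i-a|$. Jensen's inequality gives $\Delta_i(a)\ge0$. By stationarity, for every $a$,

$$\sum_i\pi_i\Delta_i(a)=\sum_i\pi_i\big(|f_i-a|-|g_i-a|\big)\le\lambda.\tag{5}$$

The *tent* on $[a,b]$ is $\phi(x)=\max\{0,\min(x-a,b-x)\}$, and its *mass* is $\sum_i\pi_i\phi(g_i)$. The mass is continuous in $b$ and vanishes at $b=a$.

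Start from $a_0=\min g$. While the tent on $[a_l,\max g]$ has mass at least $3\lambda$, choose $a_{l+1}\le\max g$ so that the tent on $[a_l,a_{l+1}]$ has mass exactly $3\lambda$. Each such interval has length at least $6\lambda$, so the process stops at some $a_k$. Set $a_{k+1}=\max g$.

In the definition of $V(f)$, take $a$ to be the knot nearest $g_i$. The distance from $g_i$ to that knot is the sum of the $k+1$ tents at $g_i$. Applying (5) to each of the $k+2$ knots gives

$$V(f)\le3(k+1)\lambda+(k+2)\lambda=(4k+5)\lambda.$$

It remains to bound $k$, and we may assume $k\ge1$. For $1\le l\le k$, let $I_l=(a_{l-1},a_l)$ have length $w_l$, midpoint $\bar a_l$ and tent $\phi_l$. Let $S_l=\{i:g_i\in I_l\}$ and $q_l=\pi(S_l)$.

(a) Since $\phi_l(x)=\frac12|x-a_{l-1}|+\frac12|x-a_l|-|x-\bar a_l|$, we have

$$\mathbf E_i\phi_l(F)=\phi_l(g_i)+\tfrac12\Delta_i(a_{l-1})+\tfrac12\Delta_i(a_l)-\Delta_i(\bar a_l).\tag{6}$$

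Consider the nonnegative $k\times k$ matrix

$$M_{ll'}=\frac1{4\lambda}\sum_{i\in S_l}\sum_j\pi_i\,p_{ij}\,\phi_{l'}(f_j).$$

By (5) and (6), its column sums are at most $1$ and its diagonal entries are at least $1/2$. Its eigenvalues therefore lie in the unit disc. At most $d$ of them are nonzero, because $M$ factors through $P$. Hence $k/2\le\operatorname{tr}M\le d$.

(b) The mass of $\phi_l$ is at most $q_lw_l/2$, so $q_lw_l\ge6\lambda$. Also $\sum_lq_l\le1$ and $\sum_lw_l\le H$. By Cauchy–Schwarz, $k\sqrt{6\lambda}\le\sum_l\sqrt{q_lw_l}\le\sqrt H$.

(c) For $i\in S_l$ we have $\Delta_i(a_{l-1})+\Delta_i(a_l)=2\mathbf E_i\operatorname{dist}(F,I_l)$. By (5), some $i_l\in S_l$ has $\mathbf E_{i_l}\operatorname{dist}(F,I_l)\le\lambda/q_l\le w_l/6$. From that state, $F$ lies in

$$\hat I_l=\{x:\operatorname{dist}(x,I_l)<w_l\}$$

with probability at least $5/6$.

At least $k/3$ indices satisfy both $q_l\le3/k$ and $w_l\le3H/k$. Their lengths lie in $[2\lambda k,3H/k]$, which is covered by at most $\log_2(3H/(\lambda k^2))$ ranges of the form $[s,2s)$. Take the most populated range, and keep every fifth of its intervals from left to right, starting with the first. Kept intervals are at least $4s$ apart, so their enlargements $\hat I_l$ are disjoint.

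On the kept indices, form the matrix with entries $\sum_jp_{i_lj}\mathbf 1\{f_j\in\hat I_{l'}\}$. Each row is within $1/3$ in $\ell_1$ of the corresponding row of the identity. Replacing $P$ by its approximation $Q$ raises this to at most $5/6$. The resulting matrix is invertible and has rank at most $d$, so at most $d$ indices were kept. Thus $k\le15d\log_2(3H/(\lambda k^2))$. This gives (c) when $k>d$, and (c) is trivial otherwise. ∎

*Proof of Theorem 1.* The two matrices have the same zero pattern, so $\tilde\pi$ is unique and has the same support as $\pi$. Let $X$ be the maximum of $|\tilde\pi_j/\pi_j-1|$ on this support, attained at $j$. Solve $f-Pf=\mathbf 1_j/\pi_j-1$, which is possible because the right side has mean zero under $\pi$. Then $\|f-Pf\|_\pi\le2$, and (3) and (4) give

$$X=|\tilde\pi'(\tilde P-P)f|\le(1+X)\,\zeta V(f)\le(1+X)\,26d\zeta.\qquad∎$$

## 5. The Bias of $\nabla_\beta\eta(\theta)$

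We can now give the worst-case bias under each measure of size.

**Theorem 3.** *Let $d\ge8$ and $\tau\ge32$ be integers, and let $\beta\in[0,1)$. Over all POMDPs and policies of size at most $d$ that satisfy Assumptions 1 and 2,*

$$\sup|\nabla\eta-\nabla_\beta\eta|\;\asymp\;D\,\min\{1,\tau(1-\beta)\},$$

*where $D$ is as follows.*

| Measure of size | $D$ |
|---|---|
| Number of states | $\min\{d,\sqrt\tau\}$ |
| Rank | $\min\{d,\sqrt\tau\}$ |
| Approximate rank | $\min\{d\log(2+\tau/d^2),\sqrt\tau\}$ |
| Linear dimension | $\sqrt\tau$ |

So a bound of the form $C(d)\,\tau(1-\beta)$ holds for the rank and fails for the last two measures. Without a restriction on size, the correct bound has order $\tau^{3/2}(1-\beta)$.

*Proof of the upper bounds.* Given $v$ with $|v_i|\le1$, let $f=\sum_{t\ge0}(P^tv-\pi'v)$. Then $f-Pf=v-\pi'v$, whose $\pi$-norm is at most the standard deviation of $v$ and hence at most $1$. By (2), $\operatorname{osc}f\le3\tau$. By (1) and (3),

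$$|\nabla\pi'v|=|\pi'\nabla Pf|\le V(f).$$

Lemma 2 with $\lambda=1$ and $H=3\tau$ now gives $\|\nabla\pi\|_1\le CD$ in every row of the table. For rank at most $d$ it gives

$$\|\nabla\pi\|_1\le13\min\{d,\sqrt\tau\}.\tag{7}$$

Next, (1) and $r=(I-\beta P)J_\beta$ imply $\nabla\eta-\nabla_\beta\eta=(1-\beta)\nabla\pi'PJ_\beta$. The entries of $\nabla\pi$ sum to zero, and $\operatorname{osc}J_\beta\le\min\{2/(1-\beta),3\tau\}$. Therefore

$$|\nabla\eta-\nabla_\beta\eta|\le\|\nabla\pi\|_1\min\{1,\tfrac32\tau(1-\beta)\}.\tag{8}$$

This proves the upper bounds. ∎

The lower bounds are proved in Section 7.1.

## 6. Estimating $\nabla\eta(\theta)$

We now allow any estimation method. An *agent* knows the policy class, $\theta$, $d$ and $\tau$. At each step it uses a private random seed and the observations, rewards and controls seen so far to select a distribution $\tilde\mu$, from which the next control is drawn. The agent is *$\delta$-local* if it always keeps

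$$|\tilde\mu_u-\mu_u(\theta,y)|\le\delta\,\mu_u(\theta,y)\qquad\text{for all }u,$$

where $y$ is the current observation. GPOMDP is $0$-local, and $\delta=\infty$ means no restriction.

Let $T^*$ be the least $T$ for which every policy class satisfying Assumption 2 admits a $\delta$-local agent with the following guarantee. In every POMDP of rank at most $d$ satisfying Assumption 1, and from every initial state, the agent takes at most $T$ steps and estimates $\nabla\eta$ within $\epsilon$ with probability at least $3/4$.

**Theorem 4.** *Let $d\ge8$, $\tau\ge32$, $\delta\in[0,\infty]$ and $0<\epsilon\le\min\{d,\sqrt\tau\}/160$. Put $\Gamma=\min\{\tau,\,d^2+\delta^{-2}\}$. Then*

$$c\,\frac{\tau\Gamma}{\epsilon^2}\;\le\;T^*\;\le\;C\,\frac{\tau\Gamma}{\epsilon^2}\log^3\frac{\Gamma}{\epsilon^2}.$$

*The lower bound holds even with at most $d$ states, and even for deciding between $\nabla\eta=2\epsilon$ and $\nabla\eta=-2\epsilon$.*

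The term $\delta^{-2}$ quantifies Baxter and Bartlett's objection to comparing nearby values. Perturbations smaller than $\tau^{-1/2}$ give no worst-case gain beyond logarithms. Perturbations of size $1/d$ save a factor of about $\tau/d^2$ when $d<\sqrt\tau$, and larger ones save no more.

For a parameter vector $\theta\in\mathbb R^K$, define $T_K^*$ in the same way, with $\delta=\infty$ and error measured in $\|\cdot\|_\infty$.

**Theorem 5.** *For $d,\tau,\epsilon$ as in Theorem 4,*

$$c\,\frac{\tau}{\epsilon^2}\min\{\tau,K+d^2\}\;\le\;T_K^*\;\le\;C\,\frac{\tau}{\epsilon^2}\min\{\tau,Kd^2\}\log^4\frac{Kd}{\epsilon}.$$

*If $\tau\ge2^Kd^2$, then also $T_K^*\ge cKd^2\tau/\epsilon^2$.*

For bounded rank, then, finite differences are nearly optimal when $K\le\tau$, and likelihood ratios are nearly optimal when $K\ge\tau$.

We prove the upper bounds here and the lower bounds in Sections 7.2 and 7.3.

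### 6.1 Estimates from Rewards Alone

Fix $N\ge1$. For $1\le j\le2N$, put

$$\varphi_j=\frac{(2j-1)\pi}{2N},\qquad x_j=\sin\varphi_j,\qquad w_j=\frac{(-1)^{j+1}}{4N\sin^2(\varphi_j/2)}.$$

The interpolation formula of Riesz (1914), applied to $p(\sin\varphi)$, says that every polynomial $p$ of degree at most $N$ satisfies

$$\frac{dp}{dx}(0)=\sum_jw_jp(x_j),\qquad\text{where}\qquad\sum_j|w_j|=N.\tag{9}$$

> **Algorithm 1.** One trial of the difference estimator.
>
> **Given:** $N\ge1$, $h=\min\{\delta,1/(208d)\}>0$, and $\beta=1-1/(3\tau)$.
>
> 1. Follow $\mu$ for $N\tau$ steps.
> 2. Draw $j$ with probability $|w_j|/N$.
> 3. Draw $t_1,\dots,t_N$ independently, each equal to $t\ge0$ with probability $(1-\beta)\beta^t$.
> 4. Follow the policy $\mu+hx_j\nabla\mu$ for $t_1+\dots+t_N$ steps.
> 5. Return the current reward multiplied by $\operatorname{sign}(w_j)\,N/h$.

By Assumption 2, step 4 uses a valid policy and is $\delta$-local. We assume nothing about the mixing time of that policy.

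*Proof of the upper bound in Theorem 4 when $d^2+\delta^{-2}<\tau$.* Define

$$P_z=P+z\nabla P,\qquad G_z=(1-\beta)(I-\beta P_z)^{-1},\qquad\Phi(z)=\pi'G_z^Nr.$$

If step 4 starts from $\pi$, its final reward has mean $\Phi(hx_j)$. To study $\Phi$ we may restrict to the support of $\pi$, which is closed under every $P_z$.

If $f=(I-\beta P)^{-1}v$, then $f-Pf=v-(1-\beta)Pf$ has $\pi$-norm at most $2\|v\|_\pi$. By (3) and (4), the matrix $\nabla P(I-\beta P)^{-1}$ has operator norm at most $26d$ for $\|\cdot\|_\pi$. This norm is the same over complex vectors. We also have

$$G_z=G_0\big[I-z\beta\nabla P(I-\beta P)^{-1}\big]^{-1}.$$

Hence $G_z$ is holomorphic, with norm at most $2$, for complex $|z|\le1/(52d)$. In particular $|\Phi(z)|\le2^N$ for $|z|\le4h$.

By Cauchy's estimate, the $k$th Taylor coefficient of $x\mapsto\Phi(hx)$ has modulus at most $2^N4^{-k}$. Its Taylor polynomial of degree $N$ is therefore accurate to $2^{-N}$ on $[-1,1]$. By (9),

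$$\Big|\frac1h\sum_jw_j\Phi(hx_j)-\frac{d\Phi}{dz}(0)\Big|\le\frac{N2^{-N}}h.$$

Let $\pi_z$ be stationary for $P_z$. By (1), its derivative at $0$ is $\nabla\pi$. Differentiating $\pi_z'G_z^Nr=\pi_z'r$ gives

$$\nabla\eta-\frac{d\Phi}{dz}(0)=\nabla\pi'G_0^Nr.$$

By (2), $G_0$ reduces oscillation by a factor of at least two. So (7) bounds the right side in absolute value by $13d\,2^{-N}\le2^{-N}/h$.

The distribution after step 1 is within $2^{-N}$ of $\pi$, which changes the mean output by at most $N2^{-N}/h$. Thus, given any past, a trial has mean within $3N2^{-N}/h$ of $\nabla\eta$. Choose $N=O(\log(1/(h\epsilon)))$ to make this at most $\epsilon/2$.

Average $n_0=\lceil32N^2/(h\epsilon)^2\rceil$ consecutive trials. Their deviations from their conditional means are martingale differences of variance at most $(N/h)^2$. By Chebyshev's inequality, the total error exceeds $\epsilon$ with probability at most $1/8$. A trial has expected length at most $4N\tau$, so stopping after $32N\tau n_0$ steps adds failure probability at most $1/8$. Since $h^{-2}\asymp\Gamma$, this is the claimed bound. ∎

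### 6.2 Estimates from Likelihood Ratios

*Proof of the remaining upper bounds.* Suppose $\Gamma=\tau$, and let $s=N\tau$. A trial follows $\mu$ for $s$ steps, relabels the current time as $0$, and follows $\mu$ for $s$ more steps. It returns

$$Y=r(i_s)\sum_{t=0}^{s-1}\frac{\nabla\mu_{u_t}(\theta,y_t)}{\mu_{u_t}(\theta,y_t)}.$$

The summands are martingale differences bounded by $1$. Given $i_0$, therefore, $Y$ has second moment at most $s$. Its conditional mean is $(\nabla(P^s)r)_{i_0}$.

Differentiating $\pi'P^sr=\eta$ gives $\pi'\nabla(P^s)r=\nabla\eta-\nabla\pi'P^sr$. By (2) and (7), the bias of a trial, given any past, is at most $2^{-N}(\sqrt s+13\sqrt\tau)$. Take $N=O(\log(\tau/\epsilon^2))$ to make this at most $\epsilon/2$, and average $\lceil16s/\epsilon^2\rceil$ trials. Chebyshev's inequality gives the required accuracy in $O(N^2\tau^2/\epsilon^2)$ steps.

For Theorem 5, either apply Algorithm 1 to each coordinate in turn, or apply this estimator to all coordinates at once. Each coordinate succeeds with probability at least $3/4$ given the past. Repeat $O(\log 2K)$ times and take coordinatewise medians. Azuma's inequality and a union bound complete the proof. ∎

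## 7. Lower Bounds

Our examples consist of a hidden dial that is occasionally turned by the agent's controls. The agent receives one noisy reading of the dial each time it is reset.

Fix integers $m\ge4$ and $L\ge1$ with $8^Lm^2\le4\tau$, and an amplitude $A\in[-1,1]$. Let $\omega=2\pi/m$ and $\rho=4/\tau$, so that $\rho\le8^{-L}$. Define

$$S(\gamma)=1+2\sum_{j=1}^{L-1}\gamma^j,\qquad\sigma(\gamma)=\frac{2\gamma^L}{S(\gamma)}.$$

Since $\sigma(1/8)\ge8^{-L}$ and $1-\cos\omega\ge16/m^2$, we can choose $\gamma\in(0,1/8]$ with

$$\sigma(\gamma)(1-\cos\omega)=\rho.\tag{10}$$

A state $(x,j,b)$ consists of a position $x\in\mathbb Z_m$, an integer counter $j$ with $|j|<L$, and the reward $b\in\{\pm1\}$. There is only one observation. The controls are $u=\pm1$, the policy is $\mu_u(\theta)=(1+u\tanh\theta)/2$, and we work at $\theta=0$. At each step one of three events occurs, independently of the past and the control.

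| Event | Probability | Effect |
|---|---|---|
| Reset | $\rho$ | Redraw $b$ with mean $A\sin\omega x$, then set $(x,j)\leftarrow(0,0)$. |
| Read | $2\gamma$ | If $ju<0$, set $j\leftarrow0$. Otherwise set $j\leftarrow j+u$, and if this gives $j=\pm L$, set $(x,j)\leftarrow(x+u,0)$. |
| Idle | $1-\rho-2\gamma$ | Set $j\leftarrow0$. |

When $L=1$, the counter is always zero and a read simply turns the dial by $u$.

**Lemma 6.** *The dial satisfies Assumptions 1 and 2, and*

$$\nabla\eta=\frac{AL}4\cot\frac\pi m.$$

*If $A\ge0$, then $\displaystyle\nabla_\beta\eta\le\frac{\beta\rho}{1-\beta+\beta\rho}\,\nabla\eta$.*

*Proof.* At $\theta=0$ we have $\nabla\mu_u/\mu_u=u$. Two copies of the chain driven by the same randomness agree after two resets. The probability of fewer than two resets in $\tau$ steps is at most $5(1-\rho)^{\tau-1}\le5e^{-31/8}<1/(2e)$. This verifies both assumptions.

For $\beta\in[0,1]$, define

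$$W_j=\sum_{t\ge0}\beta^t\,\mathbf E\big[e^{\mathrm i\omega(x_t-x_0)};\ \text{no reset in the first }t\text{ steps}\ \big|\ j_0=j\big],$$

and set $W_{\pm L}=e^{\pm\mathrm i\omega}W_0$. Reflection symmetry gives $W_{-j}=\overline{W_j}$, so $W_0$ is real.

Let $\kappa=1-\beta+\beta\rho$. Conditioning on the first step gives

$$W_j-W_0=1-\kappa W_0+\beta\gamma(W_{j+1}-W_0)\qquad(0<j<L),$$

$$0=1-\kappa W_0+2\beta\gamma\operatorname{Re}(W_1-W_0).$$

Solving the first recursion downward from $j=L$ and substituting in the second equation, we obtain

$$\frac1{W_0}=\kappa+\sigma(\beta\gamma)(1-\cos\omega),\qquad \operatorname{Im}W_j=(\beta\gamma)^{L-j}W_0\sin\omega\quad(1\le j\le L).\tag{11}$$

At $\beta=1$ this gives $W_0=1/(2\rho)$. In general $\sigma(\beta\gamma)\ge\beta^L\sigma(\gamma)$, so

$$\frac1{W_0}\ge1-\beta+\rho(\beta+\beta^L)\ge2\rho+(1-\beta)\big(1-(L+1)\rho\big)\ge2\rho.\tag{12}$$

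Let $\psi_j=\mathbf E_\pi[e^{\mathrm i\omega x};\ \text{the counter equals }j]$. A nonzero counter value is entered only from its neighbor nearer zero, with probability $\gamma$ and without changing $x$. Thus $\psi_j=\gamma^{|j|}\psi_0$. Conditioning on the time of the last reset gives $\sum_j\psi_j=\rho W_0|_{\beta=1}=1/2$. Hence $\psi_j=\gamma^{|j|}/(2S(\gamma))$.

After a reset, $\sin\omega x_t$ has mean zero by symmetry. Therefore $(I-\beta P)^{-1}\sin\omega x=\operatorname{Im}(e^{\mathrm i\omega x}W_j)$. Since $Pb=(1-\rho)b+\rho A\sin\omega x$, we get

$$J_\beta=\frac{b+\beta\rho A\operatorname{Im}(e^{\mathrm i\omega x}W_j)}\kappa.$$

The matrix $\nabla P$ gives weight $\gamma$ to a read of $+1$ and weight $-\gamma$ to a read of $-1$, so $\nabla P\,b=0$. Reads with $ju<0$ contribute terms that cancel in pairs, because $\psi_j=\psi_{-j}$. Using (10) and (11) on the remaining terms,

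$$\nabla_\beta\eta=\frac{\beta\rho A}\kappa\sum_{j=1}^L\gamma\psi_{j-1}\operatorname{Im}(W_j-W_{-j})=\frac A4\cot\frac\pi m\cdot\frac{\beta\rho}\kappa\cdot2\rho W_0\cdot\sum_{l=0}^{L-1}\beta^l.$$

By (8), letting $\beta\to1$ gives $\nabla\eta$. The inequality then follows from (12). ∎

### 7.1 The Bias

*Proof of the lower bounds in Theorem 3.* Take $A=1$. Since $\cot(\pi/m)\ge m/4$, Lemma 6 gives

$$\nabla\eta-\nabla_\beta\eta\ge\frac{Lm}{16}\cdot\frac{\tau(1-\beta)}{\tau(1-\beta)+4}\ge\frac{Lm}{80}\min\{1,\tau(1-\beta)\}.$$

It remains to choose dials of size at most $d$ with $Lm\ge cD$. Put

$$m_0=\big\lfloor\min\{d/2,\sqrt{\tau/2}\}\big\rfloor\ge\max\big\{4,\ 0.4\min\{d,\sqrt\tau\}\big\}.$$

*States and rank.* Take $L=1$ and $m=m_0$. There are $2m\le d$ states.

*Approximate rank.* Take $m=m_0$ and $L=\lfloor\log_8(4\tau/m^2)\rfloor$. Then $L\ge\max\{1,\frac12\log_8(2+\tau/d^2)\}$. Replacing reads by idle steps changes each row of $P$ by at most $4\gamma\le1/2$. The resulting matrix has nonzero columns only at the $2m\le d$ states with $j=0$.

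*Linear dimension.* Take $L=1$ and $m=\lfloor\sqrt{\tau/2}\rfloor$. Consider the span of $1$, $\cos\omega x$, $\sin\omega x$ and their products with $b$. It is preserved by the transition matrix of each control and by multiplication by $(1\pm b)/2$. Every sequence probability is obtained from the constant $1$ by these operations, so the linear dimension is at most six. ∎

### 7.2 The Time to Estimate a Slope

*Proof of the lower bound in Theorem 4.* Let $D=\min\{d,\sqrt\tau\}$. Take $L=1$, $m=m_0$ and

$$A=8\epsilon\tan(\pi/m)\le80\epsilon/D\le1/2.$$

By Lemma 6, amplitudes $\pm A$ give slopes $\pm2\epsilon$. Start at $x=0$ and $b=1$, and also reveal each reset to the agent. Call everything it has seen, including its seed, the *record*. Let $\mathbb P_+$, $\mathbb P_-$ and $\mathbb P_0$ be the laws of the record under amplitudes $A$, $-A$ and $0$.

The conditional laws of the next entry in the record differ only when $b$ is redrawn. Under $\mathbb P_\pm$ its conditional mean is then $\pm AM_t$, where $M_t$ is the conditional mean of $\sin\omega x_t$.

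Nothing in the record depends on which steps since the last reset were reads. Given the record, those steps are therefore independent reads with probability $q=2\gamma/(1-\rho)$. Hence

$$M_t=\operatorname{Im}\prod_s\big(1-q+qe^{\mathrm i\omega u_s}\big),$$

where $s$ runs over the $n_t$ steps since the last reset, or since the start if there has been none.

Put $U_t=\sum_su_s$ and $\alpha=\arg(1-q+qe^{\mathrm i\omega})$. Then $|M_t|\le\min\{1,\alpha|U_t|\}$. Since $\cos\omega\ge0$, equation (10) gives

$$\alpha\le\frac{2\gamma\sin\omega}{1-\rho-2\gamma}\le\frac85\,\rho\cot\frac\pi m,\qquad\text{so}\qquad A\alpha\le13\epsilon\rho.$$

Condition on the entire sequence of reset indicators. Each control still has conditional mean in $[-\delta,\delta]$ given the past. Splitting $U_t$ into a martingale and a drift gives

$$\mathbf E_0U_t^2\le2\mathbf En_t+2\delta^2\mathbf En_t^2\le\frac2\rho+\frac{4\delta^2}{\rho^2},\tag{13}$$

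because $\Pr(n_t\ge l)\le(1-\rho)^l$.

The relative entropy of a fair sign with respect to a sign of mean $v$ is $-\frac12\log(1-v^2)$, which is at most $v^2$ for $|v|\le1/2$. The chain rule therefore gives

$$\operatorname{KL}(\mathbb P_0\|\mathbb P_\pm)\le\rho A^2\sum_{t<T}\mathbf E_0M_t^2\le C\,\frac{T\epsilon^2}\tau\min\Big\{\frac1{D^2},\ \frac1\tau+\delta^2\Big\}.\tag{14}$$

If the agent finds the sign with probability $3/4$ under both hypotheses, then one of $\mathbb P_\pm$ has total variation distance at least $1/4$ from $\mathbb P_0$. By Pinsker's inequality, the right side of (14) is at least $1/8$. Finally,

$$\max\{D^2,(\tau^{-1}+\delta^2)^{-1}\}\ge\Gamma/3.\qquad∎$$

### 7.3 Several Parameters

*Proof of the lower bounds in Theorem 5.* We modify the dial of Section 7.2 in two ways.

*A hidden coordinate.* Add to the state an observed vector $y\in\{\pm1\}^K$, drawn uniformly at the start and afresh at every step. Use the policy $\mu_u=(1+u\tanh(\theta\cdot y))/2$. For a hidden index $k$, feed the dial $uy_k$ in place of $u$.

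At $\theta=0$ the rows of $P$ do not depend on $y$. So the rank is at most $2m\le d$, and the mixing bound is unchanged. The $k$th partial derivative of $\eta$ is $\pm2\epsilon$, and $\mathbb P_0$ does not depend on $k$.

Let $v_{s,k}$ be the conditional mean of $u_sy_{s,k}$ just before $y_s$ is drawn. Bessel's inequality gives $\sum_kv_{s,k}^2\le1$. Hence the squared drift $(\sum_sv_{s,k})^2$, averaged over $k$, is at most $n_t^2/K$. Thus (13) and (14) hold on average over $k$, with $\delta^2$ replaced by $1/K$. Choosing a $k$ for which (14) holds gives the first lower bound.

*A hidden control.* Let $\tau\ge2^Kd^2$. By Theorem 4 we may assume $K\ge2$. Use controls $u\in\{\pm1\}^K$ and the policy $\mu_u=\prod_k(1+u_k\tanh\theta_k)/2$. Raise the read probability to $2^K\gamma$, which is at most $2^Kd^2/(32\tau)\le1/32$ by (10). For a hidden $v\in\{\pm1\}^K$, a read turns the dial by $+1$ if $u=v$, by $-1$ if $u=-v$, and otherwise does nothing.

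At $\theta=0$ the matrix $P$ is unchanged, and $\partial P/\partial\theta_k$ is $v_k$ times the original derivative. The gradient is therefore $2\epsilon v$, and an accurate estimate identifies $v$.

At each reset, the new reward has conditional mean at most $A$ in absolute value. Its relative entropy with respect to a fair sign is thus at most $A^2$, so $\operatorname{KL}(\mathbb P_v\|\mathbb P_0)\le T\rho A^2$. For uniform $v$, this also bounds the mutual information between $v$ and the record. Fano's inequality requires that information to be at least $(3K/4-1)\log2\ge(K/4)\log2$. Since $A\le80\epsilon/d$, we obtain $T\ge cKd^2\tau/\epsilon^2$. ∎

## 8. Conclusion

The rank of the transition matrix controls both the bias of discounting and how far a policy can be perturbed when measuring a slope. In both cases the dial shows that the dependence on rank and mixing time is the right one.

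Some gaps remain. Theorem 3 is sharp up to constants, but Theorem 4 is sharp only up to logarithms. Theorem 5 leaves a gap between $K+d^2$ and $Kd^2$ when both $K$ and $d$ are large and $\tau<2^Kd^2$. Algorithm 1 also needs upper bounds on $d$ and $\tau$ in advance. Finally, our running times concern one gradient estimate, and we have not determined how much an optimizer can save by sharing data between successive estimates.
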